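# Policy Learning with Decision Trees: Optimal Regret without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who needs an interpretable treatment rule often fits a decision tree to doubly robust scores. The established way to attain the minimax $1/\sqrt n$ regret over trees of depth $h$ is exhaustive search, whose running time grows like $n^h$. We show how to remove the depth from this exponent, with no smoothness or margin condition. First, a tree of depth $h$ can be learned in time $n\,\mathrm{polylog}(n)$ with the regret guarantee of exhaustive search, up to a vanishing fraction of the approximation error of the class. Second, for arbitrary scores, a tree of depth $(1+\varepsilon)h$ that is at least as good as the exactly optimal tree of depth $h$ can be found in time $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$. Its regret bound has no approximation term. Third, under a planted clique hypothesis, any learner that uses depth $h+r$ needs time $n^{\Omega(h/(r+1))}$. Under a weaker, worst-case clique hypothesis, a bounded exponent is possible if and only if the extra depth is at least a constant fraction of $h$.

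## 1. Introduction

Many organizations assign treatments by rules that people must be able to read. Examples include:

- *Clinical guidelines*, which select a therapy by comparing a few measurements with cutoffs.
- *Social programs*, whose eligibility rules are published and can be appealed.
- *Lending*, where offers must be explained to a regulator.

Such rules are shallow decision trees. Learning them from observational data raises two difficulties. The statistical one is that counterfactual outcomes are missing and the historical assignment mechanism is unknown. The computational one is that the best cutoff at one node depends on the cutoffs at all the others.

Zhou, Athey and Wager (2018) asked what the optimal regret for multi-action policy learning is, and which algorithms attain it. Their method converts $n$ observations into doubly robust scores and maximizes the total score by exhaustive tree search. It attains the minimax $1/\sqrt n$ rate. With $p$ features, $d$ actions and $h$ levels of splits, the search takes time of order $d(np)^h$, up to sorting.

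This cost is the main limit on the method. For $n=2000$, ten continuous features, three actions and $h=3$, Cussens et al. (2025) report twelve hours for the standard implementation and fourteen minutes for their accelerated one. Greedy splitting is fast but can be inconsistent. A grid of cutoffs preserves the rate in the worst case only if it has about $\sqrt n$ points per feature, which leaves about $n^{h/2}$ cells to examine.

This paper therefore asks: **must the depth appear in the exponent of the running time if the regret is to be optimal?**

### 1.1. Our Contributions

Let $\Delta_h$ be the gap in value between the best of all policies and the best tree of depth $h$. Let $\mathcal B_n=O(1/\sqrt n)$ be the uniform deviation that bounds the regret of exhaustive search (Definition 2). The table gives regret against the best tree of depth $h$. It omits $o(1/\sqrt n)$ terms from the regret and factors $dp^h\,\mathrm{polylog}(n)$ from the time.

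| Method | Output depth | Regret | Time |
|---|---|---|---|
| Exhaustive search | $h$ | $\mathcal B_n$ | $n^h$ |
| Algorithm 1 | $h$ | $\mathcal B_n+o(1)\Delta_h$ | $n$ |
| Algorithm 2 | $(1+\varepsilon)h$ | $\mathcal B_n$ | $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ |
| Algorithm 2 | $O(h/\delta)$ | $\mathcal B_n$ | $n^{1+\delta}$ |

Algorithm 1 respects the depth constraint exactly. If the best policy is a tree of depth $h$, it attains the minimax rate in near-linear time, however noisy the outcomes are. In general, it gives up only a vanishing fraction of what was already given up by choosing a tree.

Algorithm 2 gives up nothing in value. On every input, its tree scores at least as well as the exact optimum. This also applies to classification trees.

We then show that some relaxation is necessary (Theorem 5). Under a worst-case hypothesis on clique detection, no learner with depth $(1+o(1))h$ attains a fixed polynomial regret rate with a bounded exponent. Under a planted clique hypothesis, the exponent of Algorithm 2 is optimal up to the factor $\log(2/\varepsilon)$.

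These are asymptotic results for fixed $h$. The logarithmic factors are large, the factor $p^h$ of exhaustive search remains, and we make no claim about running times at current sample sizes.

### 1.2. Related Work

Kitagawa and Tetenov (2018) established the minimax rate for binary actions and known propensities. Athey and Wager (2021) and Zhou et al. (2018) attained it with estimated propensities. Exact tree solvers use integer programming (Bertsimas and Dunn 2017) or search with pruning (Mazumder et al. 2022, Brița et al. 2025, Cussens et al. 2025). Near-linear time is classical at depth two (Auer et al. 1995). To our knowledge, all worst-case bounds for exact solvers have an exponent linear in $h$ when $p\ge h$.

Two lines of work avoid this exponent. When some tree classifies the sample *without error*, cutoffs can be found by binary search (Ordyniak and Szeider 2021, Kobourov et al. 2022). Doubly robust scores do not have this property, even when the best policy is a tree. Dyadic trees tolerate noise and can be optimized in near-linear time in fixed dimension (Donoho 1997, Scott and Nowak 2006, Blanchard et al. 2007, Chatterjee and Goswami 2021). They imitate one cutoff by up to $\log_2 n$ splits, so their depth grows with $n$.

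We borrow several ideas. Algorithm 1 combines the binary search above with the discretized error levels of Guha et al. (2006) and the patching procedure of Tosh and Hsu (2022) and Globus-Harris et al. (2022). Its new step is to use the patched policy as a baseline that makes noisy scores nearly monotone. Our lower bound follows Backurs et al. (2016) in encoding cliques by signed points, and it uses a two-stage polynomial approximation in the manner of Sherstov (2018).

## 2. Problem Setup

We observe $n\ge2$ iid triples $(X_i,A_i,Y_i)$, where $X_i\in\mathbb R^p$, $A_i\in[d]=\{1,\dots,d\}$ and $Y_i=Y_i(A_i)$. Write $e_a(x)=\mathbf P[A_i=a\mid X_i=x]$ and $\mu_a(x)=\mathbf E[Y_i(a)\mid X_i=x]$.

**Definition 1.** The class $\Pi_h$ consists of trees with splits $x_j\le b$, actions at the leaves, and at most $h$ splits on any path. The value of a policy is $Q(\pi)=\mathbf E[Y(\pi(X))]$. Put
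$$Q_h^*=\sup_{\pi\in\Pi_h}Q(\pi),\qquad \mathrm{Reg}_h(\pi)=Q_h^*-Q(\pi),\qquad \Delta_h=\mathbf E\big[\max_a\mu_a(X)\big]-Q_h^*.$$

We take $h\ge1$. Zhou et al. count the layer of leaves, so their depth is $h+1$.

Split the sample into two halves. Score each observation using estimates $\hat\mu,\hat e$ fitted on the other half:
$$\hat\Gamma_i(a)=\hat\mu_a(X_i)+\frac{\mathbf 1\{A_i=a\}}{\hat e_a(X_i)}\big(Y_i-\hat\mu_a(X_i)\big).$$

**Assumption 1.** The potential outcomes are independent of $A_i$ given $X_i$, $|Y_i(a)|\le1$, and $e_a\ge\eta>0$.

**Assumption 2.** We have $|\hat\mu_a|\le1$ and $\hat e_a\ge\eta$. In $L_2(\mathbf P_X)$, $\mathbf E\|\hat\mu_a-\mu_a\|^2\cdot\mathbf E\|\hat e_a-e_a\|^2\le\rho_n^2/n$, where $\rho_n\to0$.

**Remark 1.** The scores are bounded by $U=3/\eta$. Let $V\le U^2$ bound the second moment of each $\hat\Gamma_i(a)$ given $X_i$ and the other half. If $\hat e_a\ge e_a/2$, one can take $V=18/\eta$. Our running times exclude the fitting of $\hat\mu$ and $\hat e$.

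**Definition 2.** Let $Z_n(\pi)=\frac1n\sum_i\hat\Gamma_i(\pi(X_i))-Q(\pi)$, and
$$\mathcal B_n=\mathbf E\sup_{\pi,\pi'\in\Pi_h}|Z_n(\pi)-Z_n(\pi')|.$$

An exact maximizer of the total score over $\Pi_h$ has expected regret at most $\mathcal B_n$.

Sections 3 and 4 are deterministic. Their input is any set of points $X_i$ with integer scores $|\Gamma_i(a)|\le M$, where $M\ge1$. Arithmetic operations have unit cost. For a set $S$ of sample points, put
$$W(\pi,S)=\sum_{i\in S}\Gamma_i(\pi(X_i)).$$
We omit $S$ when it is the whole sample, and write $W_h=\max_{\Pi_h}W(\pi)$. We replace feature values by their ranks, with ties sharing a rank, so that cutoffs lie in $\{0,\dots,n\}$. When the feature $j$ is understood, $S(u,b]$ is the part of $S$ with $u<x_j\le b$.

To *bisect* an integer interval, given a test that passes at its left end, return the right end if it passes. Otherwise halve the interval repeatedly, keeping a passing left end and a failing right end, and return the final left end. The result $b$ passes, and either $b$ is the right end or $b+1$ fails. The test need not be monotone.

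## 3. Algorithm: Pilot-Guided Tree Search

Binary search over a cutoff works when the loss of a region increases with the region. Measuring loss against each observation's best score would ensure this. But that loss is of order $n$ because of noise, so approximating it in relative terms is too crude. We instead build a *pilot* policy that is nearly unbeatable on every box, yet fits little of the noise.

A *box of order $k$* restricts at most $k$ features to intervals. It is *dyadic* if these are dyadic intervals of ranks. The empty box counts as dyadic. A *rule list of length $T$* is obtained from a constant policy by $T$ overwrites, each assigning one action to a box of order $h$.

**Algorithm 1.** Given $\epsilon\in(0,1]$, set
$$K=(4\lceil\log_2n\rceil)^h,\quad m=\lceil6\cdot2^h/\epsilon\rceil,\quad T_0=\lceil K\ln(4nM)\rceil,\quad T=T_0+Km.$$

1. Start from a constant policy $\sigma_0$. For $0\le s<T$, find the dyadic box $S$ of order $h$ and the action $a$ that maximize $W(a,S)-W(\sigma_s,S)$. Call the maximum $\lambda_s$. Overwrite $\sigma_s$ with $a$ on $S$ to get $\sigma_{s+1}$.
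2. Let $\sigma$ be the $\sigma_s$ with the least $\lambda_s$ among $T_0\le s<T$. Define the loss $L(\pi,S)=W(\sigma,S)-W(\pi,S)$.
3. For $\tau\ge0$, define $\mathrm{Search}_\tau(S,k)$ as follows, writing $\hat L_k(S)$ for the loss of its output on $S$.
   - If $k=0$, return the best constant on $S$.
   - Otherwise, for each feature $j$ and each $\theta\in\{0,\tau,\dots,2m\tau\}$, bisect $\{0,\dots,n\}$ with the test $\hat L_{k-1}(S(0,b])\le\theta$.
   - At each resulting cutoff $b$, join $\mathrm{Search}_\tau(S(0,b],k-1)$ and $\mathrm{Search}_\tau(S(b,n],k-1)$. Return the best of these trees on $S$.
4. Run $\mathrm{Search}_{g/m}$ on the whole space with $k=h$, for $g=0$ and for each power of two $1\le g\le4nM$. Return the best tree $\hat\pi$.

**Theorem 1.** *Algorithm 1 returns $\hat\pi\in\Pi_h$ with*
$$W_h-W(\hat\pi)\le\epsilon\,\big(W(\sigma_T)-W_h\big).$$
*With $\Lambda=\log_2(4nM)$, the rule list $\sigma_T$ has length $O(\Lambda^{h+1}/\epsilon)$, and the running time is $O\big(dp^h\Lambda^{2h+2}(n/\epsilon+\epsilon^{-h})\big)$. The constants depend only on $h$.*

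*Proof.*

*Step 1: The pilot.* An interval of ranks is a disjoint union of at most $2\lceil\log_2n\rceil$ dyadic intervals. If $S$ has order $h-k$ and $\pi\in\Pi_k$, then $S$ therefore splits into at most $K$ dyadic boxes of order $h$ on which $\pi$ is constant. Since $\lambda_s\ge0$,
$$W(\pi,S)-W(\sigma_s,S)\le K\lambda_s.\tag{1}$$
In particular $W_h-W(\sigma_s)\le K\lambda_s$, while $W(\sigma_{s+1})=W(\sigma_s)+\lambda_s$. Hence $W_h-W(\sigma_{T_0})\le2nM(1-1/K)^{T_0}<1$. By integrality, $W(\sigma_{T_0})\ge W_h$.

Put $G=W(\sigma_T)-W_h$, an integer in $[0,2nM]$. The last $Km$ gains $\lambda_s$ sum to at most $G$, so the least of them is at most $G/(Km)$. Consider a run with $G\le g\le2G$, and let $\tau=g/m$. By (1),
$$L(\pi,S)\ge-\tau\quad\text{whenever $S$ has order $h-k$ and $\pi\in\Pi_k$.}\tag{2}$$

*Step 2: The search.* Let $L_k(S)=\min_{\Pi_k}L(\pi,S)$ and $\delta_k=3(2^k-1)\tau$. We claim that, for $S$ of order $h-k$,
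$$L_k(S)\le(m+2(h-k))\tau\quad\Longrightarrow\quad\hat L_k(S)\le L_k(S)+\delta_k.\tag{3}$$
This is clear for $k=0$. For $k\ge1$, take an optimal tree on $S$. Say it splits feature $j$ at $t$, and its subtrees have losses $u$ on $S(0,t]$ and $v$ on $S(t,n]$. By (2), $u,v\ge-\tau$, and so $u,v\le L_k(S)+\tau$.

Applying (2) to the left subtree on $S(b,t]$, and to the right subtree on $S(t,b]$, gives
$$L_{k-1}(S(0,b])\le u+\tau\ \ (b\le t),\qquad L_{k-1}(S(b,n])\le v+\tau\ \ (b\ge t).$$
Both bounds are at most $L_k(S)+2\tau$, so the induction hypothesis applies to all these boxes.

The number $y=u+\tau+\delta_{k-1}$ satisfies $0\le y\le(m+2h+3\cdot2^{h-1})\tau\le2m\tau$. Some level $\theta$ thus lies in $[y,y+\tau]$. At this level every $b\le t$ passes the test, so bisection returns a passing $b\ge t$. The tree joined at $b$ has loss at most
$$\theta+(v+\tau+\delta_{k-1})\le u+v+3\tau+2\delta_{k-1}=L_k(S)+\delta_k.$$
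This proves (3). On the whole space, $L_h=W(\sigma)-W_h\le G\le m\tau$. Hence $W_h-W(\hat\pi)\le\delta_h\le6\cdot2^hG/m\le\epsilon G$.

*Step 3: Running time.* Each point lies in $O((p\Lambda)^h)$ dyadic boxes of order $h$. One round of line 1 thus costs $O(nd(p\Lambda)^h)$. Tabulate $W(a,S)$ and $W(\sigma,S)$ for the dyadic boxes that contain sample points. A call with $k=0$ then costs $O(dK\Lambda)$. Each of the $O(\Lambda)$ runs in line 4 makes $O((p\Lambda/\epsilon)^h)$ calls. ∎

## 4. Algorithm: Banded Tree Search

We now remove the error term by allowing a slightly deeper tree. One could enclose every cutoff in a narrow band and solve a smaller problem inside the band. A band takes two comparisons, however, so doing this at every level doubles the depth.

To do better, we sweep across each band. The sweep either finds a single cutoff that loses little, or finds many intervals which together gain much more than that loss. A band is then needed only with small probability. We keep track of this probability by returning two trees whose weighted average beats the optimum.

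**Algorithm 2.** Fix an integer $R\ge1$ and a power of two $m\ge1$. Set $B=\lfloor n^{1/R}\rfloor+1$ and $\theta_k=(k\bmod m)/(2m)$. Return the second tree of $\mathrm{Pair}([n],h,R,[p])$.

The procedure $\mathrm{Pair}(S,k,\ell,J)$ is defined for $|S|<B^\ell$ and a nonempty set $J$ of features.

1. If $k=0$ or $S$ is empty, return two copies of the best constant on $S$. Otherwise perform lines 2–5 for each $j\in J$.
2. Group the cutoffs $b\in\{0,\dots,n\}$ by the value of $\lfloor B|S(0,b]|/|S|\rfloor$. This gives at most $B+1$ integer intervals $[\alpha,\beta]$, called *bands*. Each has $|S(\alpha,\beta]|<|S|/B$.
3. Compute the following only when needed, with $\theta=\theta_{k-1}$.
   - $(\phi_b^0,\phi_b^1)=\mathrm{Pair}(S(0,b],k-1,\ell,[p])$. Let $F(b)$ be the average of their scores on $S(0,b]$, with weights $1-\theta$ and $\theta$.
   - $(\psi_b^0,\psi_b^1)=\mathrm{Pair}(S(b,n],k-1,\ell,[p])$. Let $G(b)$ be the corresponding average on $S(b,n]$.
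   - For $u\le b$ in one band, $\chi_{ub}$ is the second tree of $\mathrm{Pair}(S(u,b],k,\ell-1,\{j\})$. Let $H(u,b)$ be its score on $S(u,b]$.
4. For each band and each $\lambda\in\{2^i/(4m):i\ge0\}$ with $\lambda\le2nM$, perform a *sweep*. Start at $b_0=\alpha$. For $s=1,\dots,4m$, bisect $[b_{s-1},\beta]$ with the test
$$F(b)\ge F(b_{s-1})+H(b_{s-1},b)-\lambda.\tag{4}$$
   Record the result $b$. If $b=\beta$, end the sweep. Otherwise set $b_s=b+1$.
5. Form candidate trees.
   - For each recorded $b$ and $e\in\{0,1\}$, the *plain candidate of type $e$* splits at $b$ and continues with $\phi_b^e$ and $\psi_b^e$.
   - Each sweep gives two *banded candidates*. One splits at $\alpha$ and then at $\beta$, using $\phi_\alpha^1$ and $\psi_\beta^0$ outside the band. The other splits at $\beta$ and then at $\alpha$, using $\phi_\alpha^0$ and $\psi_\beta^1$. Inside the band, both separate the intervals between consecutive members of $b_0,b_1,\dots,\beta$ by a balanced tree, and use the corresponding $\chi$ on each.
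6. Let $\pi^0$ be the best plain candidate of type 0 on $S$, and $\pi^1$ the best of all candidates. Return $(\pi^1,\pi^1)$ if $m$ divides $k$, and $(\pi^0,\pi^1)$ otherwise.

**Theorem 2.** *Algorithm 2 returns a tree $\hat\pi$ with $W(\hat\pi)\ge W_h$ and depth at most*
$$h+\lfloor h/m\rfloor+R(\log_2m+6)+1.$$
*It agrees with a tree in $\Pi_h$ on all but $hn^{1-1/R}$ sample points. For a universal constant $C$, the running time is at most*
$$dp^h\,n^{1+h/R}\,\big(Cm\log^2(8mnM)\big)^{h+R}.$$

*Proof.* Let $D(k,\ell)=k+\lfloor k/m\rfloor+\ell(\log_2m+6)$. We prove by induction on $k+\ell$ that the returned pair $(\pi^0,\pi^1)$ has four properties.

- (a) $\pi^e$ has depth at most $D(k,\ell)+e$.
- (b) Each $\pi^e$ agrees with a tree in $\Pi_k$ on all but $k|S|/B$ points of $S$.
- (c) $W(\pi^0,S)\le W(\pi^1,S)$.
- (d) $(1-\theta_k)W(\pi^0,S)+\theta_kW(\pi^1,S)\ge W(\pi,S)$ for every $\pi\in\Pi_k$ that is constant or has its root feature in $J$.

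The base cases and (c) are immediate. Together, (c) and (d) show that $\pi^1$ alone scores at least as well as $\pi$.

*Step 1: Shape.* Write $D=D(k-1,\ell)$. A plain candidate of type $e$ has depth at most $D+1+e$. In a banded candidate, the outer parts have depth at most $1+(D+1)$ and $2+D$. The band contains at most $4m+1\le8m$ intervals, so the depth there is at most
$$2+\log_2(8m)+D(k,\ell-1)+1=D(k,\ell)\le D+2.$$
Now $D(k,\ell)$ equals $D+2$ if $m$ divides $k$, and $D+1$ otherwise. This proves (a).

Replacing a band by a single split affects fewer than $|S|/B$ points. The two outer subtrees contribute at most $(k-1)|S|/B$ exceptions. This proves (b).

*Step 2: A comparison tree.* Fix $\pi$ as in (d). We may assume that it splits a feature $j\in J$ at $t$, since a constant can be written with two identical subtrees. Put $\nu(u,b)=W(\pi,S(u,b])$ and $\nu=\nu(0,n)$. By induction,
$$F(b)\ge\nu(0,b)\ \ (b\le t),\qquad G(b)\ge\nu(b,n)\ \ (b\ge t),\qquad H(u,b)\ge\nu(u,b).\tag{5}$$
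Let $w_0\le w_1$ be the scores of the two trees selected in line 6. It suffices to show that
$$(1-\theta)w_0+\theta w_1+\frac{w_1-w_0}{2m}\ge\nu.\tag{6}$$
If $m$ does not divide $k$, this is (d). Otherwise it gives $w_1\ge\nu$, which is (d) for the returned pair.

Let $x=\nu-(1-\theta)w_0-\theta w_1$. If $x\le0$, then (6) holds. Otherwise $x$ is a positive multiple of $1/(2m)$ and is at most $2nM$. Some $\lambda$ in line 4 then satisfies $x/2\le\lambda<x$. Every cutoff $b$ recorded for feature $j$ has
$$F(b)+G(b)\le(1-\theta)w_0+\theta w_1<\nu-\lambda.\tag{7}$$

*Step 3: The sweep cannot pass $t$.* Consider the sweep with this $\lambda$ in the band containing $t$. Suppose $b_{s-1}\le t$, as holds for $s=1$. If the recorded cutoff had $b\ge t$, then (4) and (5) would give
$$F(b)+G(b)\ge\nu(0,b_{s-1})+\nu(b_{s-1},b)-\lambda+\nu(b,n)=\nu-\lambda,$$
contradicting (7). So $b<t\le\beta$. The sweep continues with $b_s\le t$, and $b_s$ fails the test (4).

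All $4m$ rounds therefore take place. Summing the failed tests gives
$$F(\alpha)+\sum_{s=1}^{4m}H(b_{s-1},b_s)>F(b_{4m})+4m\lambda\ge\nu(0,b_{4m})+2x.\tag{8}$$

*Step 4: The band repays the loss.* Average the scores of the two banded candidates of this sweep. On each outer part, the better of the two subtrees receives weight $1/2\ge\theta$. By (c), (5) and (8),
$$w_1\ge F(\alpha)+\sum_{s=1}^{4m}H(b_{s-1},b_s)+H(b_{4m},\beta)+G(\beta)\ge\nu+2x+(4m\lambda-2x)=\nu+4m\lambda.$$
Here we used the first inequality of (8) together with $F(b_{4m})\ge\nu(0,b_{4m})$. Since $\lambda\ge x/2$, we get $w_1\ge\nu+2mx$. Also $w_0<\nu$, because $x>0$. Thus $(w_1-w_0)/(2m)\ge x$, which is (6).

*Step 5: Running time.* For each feature and band there are at most $N_0=O(m\log^2(8mnM))$ recursive calls. Calls that reduce $k$ act on subsets of $S$. Calls that reduce $\ell$ act on subsets of $S(\alpha,\beta]$, and these sets are disjoint across bands. By induction, a call with $k\ge1$ and nonempty $S$ costs at most $|J||S|\,dp^{k-1}B^k(CN_0)^{k+\ell}$. Finally, $B\le2n^{1/R}$. ∎

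**Corollary 1.** *Let $\varepsilon,\delta\in(0,1]$. Up to a factor $dp^h\,\mathrm{polylog}(nM)$, a tree with score at least $W_h$ can be found:*

1. *with depth at most $(1+\varepsilon)h$, in time $n^{1+4\varepsilon^{-1}(\log_2(1/\varepsilon)+9)}$;*
2. *with depth at most $2h+6\lceil h/\delta\rceil+1$, in time $n^{1+\delta}$.*

*Proof.* For part 1, take $m\in[4/\varepsilon,8/\varepsilon)$, $c=\log_2m+6$ and $R=\lfloor\varepsilon h/(2c)\rfloor$. If $R\ge1$, then $\varepsilon h\ge16$. The extra depth is at most $\varepsilon h/4+\varepsilon h/2+1\le\varepsilon h$, and $h/R\le4c/\varepsilon$. If $R=0$, then $h<2c/\varepsilon$ and exhaustive search suffices. For part 2, take $m=1$ and $R=\lceil h/\delta\rceil$. ∎

## 5. Regret Bounds

We run both algorithms on the scores $\Gamma_i(a)=\lfloor n\hat\Gamma_i(a)\rfloor$. Then $M=O(n)$, and every policy satisfies
$$|W(\pi)/n^2-Q(\pi)-Z_n(\pi)|\le1/n.\tag{9}$$
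In this section $h,p,d,\eta$ and $(\rho_n)$ are fixed. All remainder terms are uniform over distributions satisfying Assumptions 1 and 2.

### 5.1. Uniform Concentration

The following bounds use standard arguments and are proved in the appendix.

**Lemma 1.** *There is a universal constant $C$ for which the following hold.*

1. $\mathbf E\sup_{\Pi_h}|Z_n|\le C\sqrt{V2^h\log(2hpd)/n}+o(n^{-1/2})$. *Hence $\mathcal B_n$ is at most twice this bound.*
2. *Fix $k$ and let $\alpha_n\to0$. The expected supremum of $|Z_n(\pi)-Z_n(\pi')|$, over $\pi,\pi'\in\Pi_k$ with $\mathbf P[\pi(X)\ne\pi'(X)]\le\alpha_n$, is $o(n^{-1/2})$.*
3. *Over rule lists of length $T\ge1$,* $\mathbf E\sup|Z_n|\le CU\sqrt{Th\log(2npd)/n}+o(n^{-1/2})$.

### 5.2. Main Regret Bounds

**Theorem 3.** *With $\epsilon=(\log_2 n)^{-(h+3)}$, Algorithm 1 runs in time $O(dp^hn\log^{3h+5}n)$ and returns $\hat\pi\in\Pi_h$ with*
$$\mathbf E\,\mathrm{Reg}_h(\hat\pi)\le\mathcal B_n+\epsilon\Delta_h+o(n^{-1/2}).$$

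*Proof.* For any $\pi\in\Pi_h$, Theorem 1 gives $W(\pi)-W(\hat\pi)\le\epsilon(W(\sigma_T)-W(\pi))$. By (9),
$$Q(\pi)-Q(\hat\pi)\le Z_n(\hat\pi)-Z_n(\pi)+\epsilon\big(Q(\sigma_T)-Q(\pi)\big)+\epsilon\big(Z_n(\sigma_T)-Z_n(\pi)\big)+4/n.$$
We have $T=O(\log^{h+1}n/\epsilon)$. By parts 1 and 3 of Lemma 1, the expectation of $\epsilon(Z_n(\sigma_T)-Z_n(\pi))$ is at most
$$O\Big(\sqrt{\epsilon\log^{h+2}n/n}\Big)+o(n^{-1/2})=o(n^{-1/2}).$$
Take expectations, use $Q(\sigma_T)\le Q_h^*+\Delta_h$, and let $Q(\pi)\to Q_h^*$. ∎

**Theorem 4.** *For fixed $m$ and $R$, the output of Algorithm 2 satisfies*
$$\mathbf E\,\mathrm{Reg}_h(\hat\pi)\le\mathcal B_n+o(n^{-1/2}).$$

*Proof.* Let $k$ be the depth bound in Theorem 2, and let $\bar\pi\in\Pi_h$ be the tree that nearly agrees with $\hat\pi$. For $\pi\in\Pi_h$, we have $W(\hat\pi)\ge W(\pi)$, so (9) gives
$$Q(\pi)-Q(\hat\pi)\le\big(Z_n(\bar\pi)-Z_n(\pi)\big)+\big(Z_n(\hat\pi)-Z_n(\bar\pi)\big)+2/n.$$
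The first term has expectation at most $\mathcal B_n$.

The disagreement sets of pairs in $\Pi_k$ have a polynomial growth function. By the Vapnik–Chervonenkis inequality, with probability $1-O(1/n)$ the trees $\hat\pi$ and $\bar\pi$ disagree on a set of probability at most $hn^{-1/R}+n^{-1/4}$. On this event, part 2 of Lemma 1 controls the second term. Off it, that term is at most $2(U+1)$. ∎

### 5.3. Comparisons

The $1/\sqrt n$ rate is unimprovable even when $\Delta_h=0$, since it is already forced by the choice between two constant policies. Both theorems have the same leading term $\mathcal B_n$ as exhaustive search, including its constant. Any sharper bound on $\mathcal B_n$ therefore transfers to them. In particular, the extra depth in Theorem 4 has no first-order statistical cost.

Against the best of all policies, exhaustive search guarantees a loss of $\Delta_h+\mathcal B_n$. Theorem 3 guarantees $(1+o(1))\Delta_h+\mathcal B_n+o(n^{-1/2})$, with a tree of the same depth and in near-linear time. By contrast, a grid of polylogarithmic size can lose $1/\mathrm{polylog}(n)$ even when $\Delta_h=0$, because the treatment effect may change sign abruptly between grid points.

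## 6. Computational Lower Bounds

The lower bounds already hold for randomized trials with two equally likely actions, outcomes in $\{-1,1\}$, and $p=h$ features with values in $[n]$.

**Definition 3.** Let $0\le r<h$, $\zeta\ge1$ and $0<\beta\le1/2$. An *$(h,r,\zeta,\beta)$-learner* is a randomized algorithm that, on every such trial, runs in time $O(n^\zeta)$ and returns $\hat\pi\in\Pi_{h+r}$ with $\mathbf E\,\mathrm{Reg}_h(\hat\pi)\le O(n^{-\beta})$. The constants may depend on the four parameters.

**Theorem 5.** *Suppose an $(h,r,\zeta,\beta)$-learner exists, with $h\ge3$, and put $\xi=h/(r+1)$. For a universal constant $C$:*

1. *An $h$-clique in an $N$-vertex graph can be detected in randomized time $O(N^{C\zeta h\xi^{-1/5}/\beta})$. If $r=0$, the time is $O(N^{C\zeta/\beta})$.*
2. *For any fixed $\delta\in(0,1/2)$, a planted clique of size $\lceil N^\delta\rceil$ in $G(N,1/2)$ can be detected in randomized time $O(N^{C\zeta\log N/(\beta\xi)})$.*

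**Remark 2.** Consider two hypotheses.

- *Clique hypothesis:* for some $c>0$ and every $k\ge3$, $k$-cliques cannot be detected in randomized time $O(N^{ck})$. Part 1 then gives $\zeta=\Omega(\beta\xi^{1/5})$, and $\zeta=\Omega(\beta h)$ when $r=0$. With Corollary 1 and Theorem 4, optimal regret with an exponent bounded in $h$ is then possible exactly when $r=\Omega(h)$.
- *Planted clique hypothesis:* for some $\delta\in(0,1/2)$, detection takes time $N^{\Omega(\log N)}$, as proposed by Manurangsi et al. (2021). Part 2 then gives $\zeta=\Omega(\beta\xi)$. This matches Corollary 1 up to a logarithm.

We do not use the exponential time hypothesis, whose refutation was announced in October 2026. Chukhin (2026) notes that the refutation is not known to give an $N^{o(k)}$ clique algorithm.

The proof rests on one reduction. Say that a function has *arity $q$* if it is a sum of functions that each depend on at most $q$ coordinates.

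**Lemma 2.** *Fix $q\ge1$ and $0<\gamma<1$. Let $\Phi:[s]^h\to[-1,1]$ have arity $q$ and rational values computable in time $\mathrm{polylog}(s)$. An $(h,r,\zeta,\beta)$-learner yields a randomized algorithm that distinguishes $\max\Phi=1$ from $\max|\Phi|\le\gamma4^{-r}$ in time $s^{q\zeta/\beta}\,\mathrm{polylog}(s)$.*

*Proof.*

*Step 1: The trial.* Extend $\Phi$ by zero to $\mathbb Z^h$, and take its mixed difference
$$w(x)=\sum_{e\in\{0,1\}^h}(-1)^{|e|}\Phi(x-e).$$
A summand of $\Phi$ that ignores coordinate $j$ contributes zero when $2\le x_j\le s$. So $w$ is supported on the set $\mathcal S$ of points in $[s+1]^h$ with at most $q$ coordinates outside $\{1,s+1\}$. We have $|\mathcal S|\le3^hs^q$.

Let $X$ be uniform on $\mathcal S$. Label the actions $\pm1$, and set $\mu_a(x)=a\,w(x)/2^h$. Then $|\mathcal S|Q(\pi)=2^{-h}\sum_x\pi(x)w(x)$.

*Step 2: Values of trees.* The sum of $w$ over a box $\prod_j(u_j,b_j]$ telescopes to a signed sum of $\Phi$ over its corners. Given $t\in[s]^h$, split feature $j$ at $t_j$ throughout level $j$. Give each leaf the action $(-1)^{\text{number of right turns}}$. Each of the $2^h$ leaves contributes $\Phi(t)$, so
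$$|\mathcal S|Q_h^*\ge\max\Phi.$$

Now take a nonempty leaf of any $\pi\in\Pi_{h+r}$, written as a box with $0\le u_j<b_j\le s+1$. Let $c_j\le2$ count the endpoints $u_j,b_j$ that lie in $[s]$. Each split supplies at most one such endpoint, so $\sum_jc_j\le h+r$. The number of corners in $[s]^h$ is thus $\prod_jc_j\le2^r$. There are at most $2^{h+r}$ leaves, so
$$|\mathcal S|\,|Q(\pi)|\le4^r\max|\Phi|.$$

*Step 3: The test.* Simulate $n=O(s^{q/\beta})$ observations, with $n\ge s+1$, so that the expected regret is at most $(1-\gamma)/(2|\mathcal S|)$. Compute $|\mathcal S|Q(\hat\pi)$ exactly, and accept if it exceeds $\gamma$. If $\max|\Phi|\le\gamma4^{-r}$, the test never accepts. If $\max\Phi=1$, the statistic has mean at least $(1+\gamma)/2$ and is at most $4^r$. The test then accepts with probability at least $(1-\gamma)4^{-r}/2$. A constant number of repetitions suffices. ∎

*Proof of Theorem 5.*

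*Step 1: Worst-case cliques.* Let $s=N$, so that $t$ lists $h$ vertices. No vertex is adjacent to itself. For $r=0$, let $\Phi(t)$ be the fraction of pairs in $t$ that are adjacent. Apply Lemma 2 with $q=2$ and $\gamma=1-\binom h2^{-1}$.

For general $r$, let $z_j$ indicate that $t_j$ is adjacent to all $t_i$ with $i\ne j$. Lemma 4 in the appendix gives a polynomial $P(z)=\sum_{|J|\le q_1}c_J\prod_{j\in J}z_j$ that approximates the conjunction of the $z_j$ within $2^{-2r-3}$. Here $q_1\le h$ and $q_1=O(h\xi^{-1/2})$. Since $|P|\le1$ on the cube, Möbius inversion gives $|c_J|\le2^{|J|}$. Thus $\Sigma=\sum_J|c_J|$ satisfies
$$\log\Sigma\le q_1\log(2eh/q_1)=O(h\xi^{-2/5}).$$

Let $y_{J,i}$ indicate that $t_i$ is adjacent to all $t_j$ with $j\in J\setminus\{i\}$. Then $\prod_{j\in J}z_j=\prod_{i=1}^hy_{J,i}$. Take $P'$ from Lemma 4 with error $2^{-2r-3}/\Sigma$. Its degree is $q_2=O(h\xi^{-1/5})$. Set
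$$\Phi(t)=\sum_Jc_JP'(y_{J,1},\dots,y_{J,h}).$$
This function has arity $q_1+q_2$. It equals $1$ on cliques, and $|\Phi|\le4^{-r-1}$ elsewhere. Lemma 2 with $\gamma=1/4$ proves part 1.

*Step 2: Planted cliques.* Let $k=h\lceil32\ln N/h\rceil$. Take $k$ disjoint vertex sets of size $\lfloor N/k\rfloor$, and divide them into $h$ equal groups. Coordinate $t_j$ selects one vertex from each set in group $j$, so $s\le N^{k/h}$.

Count edges as $+1$ and non-edges as $-1$. Let $v(t)$ be the average over the $\binom k2$ selected pairs. Then $\Phi=v^{2r+2}$ has arity $4(r+1)$.

In $G(N,1/2)$, Hoeffding's inequality gives
$$\mathbf P\big[\max_t|v(t)|>1/2\big]\le2N^ke^{-k(k-1)/16}\to0.$$
So $\max|\Phi|\le4^{-r-1}$ with high probability. A planted clique meets all $k$ sets with probability at least $1-ke^{-N^\delta/(2k)}\to1$, and then $\max\Phi=1$. Lemma 2 proves part 2. ∎

## 7. Conclusion and Future Work

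Optimal regret for policy trees does not require a running time whose exponent grows with the depth. It is enough to give up a vanishing fraction of the approximation error, or to add a small constant fraction to the depth. Under the clique hypothesis, one cannot refuse both.

Three questions remain. The first is whether the exponent at depth $(1+\varepsilon)h$ is of order $\varepsilon^{-1}$ or $\varepsilon^{-1}\log(1/\varepsilon)$. The second is how to handle budget constraints, which couple the two sides of a split. The third is whether a pilot policy can strengthen the pruning rules of existing solvers in practice.

## Appendix: Auxiliary Results and Remaining Proof

### A. Auxiliary Results

**Lemma 3** (van der Vaart and Wellner 1996, Lemma 3.4.2). *Suppose every $f\in\mathcal F$ has $\mathbf Ef^2<\delta^2$ and $|f|\le U$. Let $I=\int_0^\delta\sqrt{1+\log N_{[\,]}(u)}\,du$, where $N_{[\,]}$ is the $L_2$ bracketing number of $\mathcal F$. For the empirical measure $\mathbf P_n$ of $n$ iid observations,*
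$$\mathbf E\sup_{f\in\mathcal F}|(\mathbf P_n-\mathbf P)f|\le C\Big(\frac I{\sqrt n}+\frac{UI^2}{\delta^2n}\Big).$$

**Lemma 4** (Buhrman et al. 1999). *For $h,u\ge1$, there is a multilinear polynomial $P$ of degree $O(\sqrt{hu})$ with $P(1,\dots,1)=1$ and $|P|\le2^{-u}$ elsewhere on $\{0,1\}^h$.*

This is the polynomial form of their bound for small-error search. Perturbing and rescaling lets us take the coefficients rational.

### B. Proof of Lemma 1

*Step 1: Bias.* Treat each half of the sample separately, conditioning on the other. The scores are then iid, and
$$\mathbf E[\hat\Gamma_i(a)\mid X_i]-\mu_a(X_i)=\big((\hat\mu_a-\mu_a)(1-e_a/\hat e_a)\big)(X_i).$$
The bias of every policy is at most $\eta^{-1}\sum_a\|\hat\mu_a-\mu_a\|\,\|\hat e_a-e_a\|$. Its expectation is at most $d\rho_n/(\eta\sqrt n)=o(n^{-1/2})$. It remains to bound the centered processes.

*Step 2: Brackets for trees.* Fix $\gamma\in(0,1]$, and pad the trees in $\Pi_k$ to be complete. We describe each tree from the top down, attaching to every node a *core*. The core of the root is the whole space.

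At a node that splits feature $j$, choose $O(k/\gamma)$ quantiles of $x_j$ on the core. Choose them so that each open gap between them, including the two unbounded gaps, carries at most a fraction $\gamma/k$ of the core's probability. Record $j$ and the gap $[u,u')$ that contains the cutoff. The children's cores are the parts of the core with $x_j\le u$ and with $x_j\ge u'$. Finally, record the leaf actions.

There are at most $(Ckpd/\gamma)^{2^k}$ records. Each level discards probability at most $\gamma/k$, so trees with the same record agree outside a common set of probability at most $\gamma$. On that set, bracket the score between $\min_a\hat\Gamma_i(a)$ and $\max_a\hat\Gamma_i(a)$. The bracket has squared $L_2$ width at most $4dV\gamma$. Hence, for $0<u\le2$,
$$\log N_{[\,]}(u\sqrt V)\le2^k\log(Ckpd^2/u^2).$$

*Step 3: Maximal inequalities.* Lemma 3 with $k=h$ and $\delta=2\sqrt V$ gives part 1.

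For part 2, we may assume $\alpha_n\ge1/n$. The score differences have second moment at most $4V\alpha_n$, and differences of brackets cover them. Lemma 3 with $\delta=3\sqrt{V\alpha_n}$ gives
$$O\Big(\sqrt{\alpha_n\log(1/\alpha_n)/n}+\log(1/\alpha_n)/n\Big)=o(n^{-1/2}).$$

For part 3, rule lists of length $T$ produce at most $d\big(d(p(n+1)^2)^h\big)^T$ patterns on $n$ points. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give the stated bound. ∎
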